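# Multistage Estimation of Piecewise Analytic Controlled Regression with Assigned Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** For an analytic regression function, a two-stage procedure is known to attain an assigned mean integrated squared error (MISE) $\varepsilon$ with the mean stopping time of an oracle. This paper asks what happens if the function may have finitely many singularities, such as jumps, cusps or narrow peaks, at unknown points. An oracle who knows the points still needs only of order $\varepsilon^{-1}\ln(1/\varepsilon)$ observations. It is shown that no fixed number of stages attains this order. The minimax mean stopping time is found, with its sharp constant, for every number $r$ of stages. One stage loses a factor of order $\ln(1/\varepsilon)$, and $r\ge2$ stages lose the square root of the $r$-fold iterated logarithm of $1/\varepsilon$. To reach the oracle's order, $\log^*(1/\varepsilon)-O(1)$ stages are necessary and $\log^*(1/\varepsilon)$ are sufficient.

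**Keywords:** Analytic regression; Minimax; MISE; Multistage design; Singularity; Stopping time.

**Subject Classifications:** 62G08; 62L05; 62L12.

## 1 Introduction

In the Wald problem the accuracy of estimation is prescribed and the mean sample size is minimized. For a normal mean, Stein (1945) showed that a prescribed accuracy can be guaranteed by sampling in two stages. For a curve, the outcome depends on its smoothness. Over Sobolev classes, a sharp solution exists only if the order of smoothness is known to within a factor of two (Efromovich, 1995). For analytic regression functions this obstruction disappears: Efromovich (2022) constructed a two-stage estimator that matches the oracle. With one covariate, its sample size is of order $\varepsilon^{-1}\ln(1/\varepsilon)$.

Many response curves are analytic except at a few thresholds, and the thresholds are rarely known. In a controlled experiment one can look for them with a pilot sample and then sample more densely nearby. Are two stages still enough?

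We observe
$$Y_l=m(X_l)+\sigma(X_l)\xi_l,\qquad l=1,\dots,T, \tag{1.1}$$
where the experimenter chooses $X_l\in[0,1]$, the errors $\xi_l$ are independent standard normal, and the scale $\sigma$ is known, continuous and positive.

Fix $a\in(0,\pi)$. With an interval $I=(\alpha,\beta)$ associate the lens
$$\Omega(I):=\{z\in\mathbb C:\ |\arg((z-\alpha)/(\beta-z))|<a\}, \tag{1.2}$$
the standard domain for functions with endpoint singularities (Stenger, 1993). It consists of the points from which $I$ is seen at an angle greater than $\pi-a$, so it increases with $I$.

For $p\ge1$ and $Q>0$, the class $\mathcal P=\mathcal P(p,a,Q)$ consists of the functions $m:[0,1]\to[-Q,Q]$ with the following property. There is a set $S\subset(0,1)$ of at most $p$ points such that, from each component $I$ of $(0,1)\setminus S$, the function extends to a holomorphic function on $\Omega(I)$ bounded by $Q$. Jumps and cusps $|x-s|^{c}$, $c>0$, are allowed. For $a<\pi/2$ and suitable $Q$, so are the peaks $\delta^2/((x-s)^2+\delta^2)$ of every width $\delta$.

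An *$r$-stage procedure* begins, as Stein's does, with a nonrandom design. The size and the design points of each later stage may depend on the earlier stages and on auxiliary randomization. After at most $r$ stages the procedure returns an estimate $\hat m$. Call it *valid* if
$$\sup_{m\in\mathcal P}\mathbb E\int_0^1(\hat m-m)^2dx\le\varepsilon .$$
Let $T_r^*(\varepsilon)$ be the infimum of $\sup_{m\in\mathcal P}\mathbb E\{T\}$ over valid $r$-stage procedures.

Set $L:=L_1:=\ln(1/\varepsilon)$, $L_{j+1}:=\ln L_j$ and $\bar\sigma^2:=\int_0^1\sigma^2dx$. Our main result is that $T^*_r(\varepsilon)=(1+o(1))n_r$ for every fixed $r$, where
$$n_1:=\frac{p\bar\sigma^2L^2}{2\pi a\,\varepsilon},\qquad n_2:=\frac{p\bar\sigma^2L}{\varepsilon}\sqrt{\frac{2L_2}{\pi a}},\qquad n_r:=\frac{p\bar\sigma^2L}{\varepsilon}\sqrt{\frac{L_r}{\pi a}}\quad(r\ge3). \tag{1.3}$$
Thus each additional stage improves the rate.

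Let us review related work. Multistage designs for locating a jump of fixed size are studied by Hall and Molchanov (2003) and Lan, Banerjee and Michailidis (2009). The hardest functions here have no jump, and their singularities need not be located. Castro, Willett and Nowak (2005) and Bull (2013) obtain faster rates from sequential design for spatially inhomogeneous functions; logarithmic factors and sharp constants, which are the whole issue here, are not their subject. Repeated screening is the idea of distilled sensing (Haupt, Castro and Nowak, 2011). Iterated logarithms are a known price of limited adaptivity in selecting the most biased coins (Agarwal et al., 2017). Detection of a weak signal along an unknown path in a tree is studied by Arias-Castro et al. (2008). To our knowledge, neither the rates for $r\ge2$ nor the constants in (1.3) have appeared before.

Section 2 presents the oracle's benchmark and the lower bounds. Section 3 constructs procedures that attain them. Proofs are in Section 4, and Section 5 lists open problems.

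The following notation is used. All limits are taken as $\varepsilon\to0$, and inequalities are claimed for small $\varepsilon$. We write $L^*:=\min\{j:L_j\le1\}=\log^*(1/\varepsilon)$ and $d_*:=L^2/(2\pi a)$. With $\kappa_2:=2$ and $\kappa_r:=1$ for $r\ge3$, formula (1.3) reads
$$n_1=p\bar\sigma^2d_*/\varepsilon,\qquad n_r=p\bar\sigma^2(2\kappa_rd_*L_r)^{1/2}/\varepsilon\quad(r\ge2).$$
The number $\gamma>0$ is small and fixed. Generic positive constants $w$ may depend on $(p,a,Q,\sigma,\gamma)$, but not on $\varepsilon$, $m$ or the index of a stage. The symbol $|\cdot|$ denotes Lebesgue measure for sets and the Euclidean norm for vectors.

## 2 Asymptotic theory of the oracle and lower bounds

The oracle is told the set $S$ and must meet the assigned MISE for all functions in $\mathcal P$ with this set.

**Theorem 1 (Oracle).** *For every $S$, the oracle's minimax mean stopping time lies between $w^{-1}L/\varepsilon$ and $wL/\varepsilon$. The lower bound holds for any number of stages, and the upper bound is attained with one stage.*

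Known singularities therefore do not change the order of the sample size. Unknown ones do.

**Theorem 2 (Lower Bounds).**

*(i) Fix $r\ge1$. If valid $r$-stage procedures satisfy $\sup_{\mathcal P}\mathbb E\{T\}=O(n_r)$, then their first stage alone contains at least $(1+o(1))n_r$ observations. In particular, $T_r^*(\varepsilon)\ge(1+o(1))n_r$.*

*(ii) If valid $r(\varepsilon)$-stage procedures satisfy $\sup_{\mathcal P}\mathbb E\{T\}=O(L/\varepsilon)$, then $r(\varepsilon)\ge L^*-O(1)$.*

Here is an informal explanation of (1.3). At accuracy $\varepsilon$, an analytic function has of order $L$ parameters. A singularity adds about $d_*$ parameters, spread over all distances from it between $\varepsilon$ and $1$. This is the root-exponential law of approximation theory, which goes back to Newman (1964). A single stage must be ready to estimate $pd_*$ parameters anywhere, and this gives $n_1$.

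Testing is cheaper than estimation, because a chi-square test pays only for the square root of the dimension (Ingster and Suslina, 2003). But $\sqrt{d_*}$ is of order $L$, so screening costs as much as the oracle's entire experiment. Screening at $z$ standard deviations takes $p\bar\sigma^2z\sqrt{2d_*}/\varepsilon$ observations and leaves a fraction $e^{-z^2/2}$ of the interval under suspicion.

If the next stage is the last, that fraction must be about $1/L$, whence $z^2\approx2L_2$. If the next stage screens again at $z'$ standard deviations, the fraction must be about $1/z'$, whence $z^2\approx\ln (z')^2$. This recursion produces the iterated logarithms, and it explains why the factor $2$ occurs only for $r=2$.

Theorem 2(i) also rules out sharp adaptation to $(p,a)$. A procedure that is sharp for one class pays for its first stage at every $m$. Hence it cannot be sharp for a class with a smaller constant in (1.3).

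## 3 Multistage sequential estimation with assigned MISE

**Grid and cells.** Take a large integer $b\ge4$, and let $M=b^{\bar\ell}$ be the smallest power of $b$ with $M\ge\sqrt L/\varepsilon$. The *cells of level* $\ell$ are the $b^\ell$ consecutive intervals of length $h_\ell:=b^{-\ell}$. All observations are taken at the midpoints of the $M$ finest cells. For functions on this grid set $\|f\|^2:=M^{-1}\sum_xf^2(x)$, and let $P_V$ denote orthogonal projection on $V$.

To *observe a union of cells with intensity $D$* means to average $\lceil D\sigma^2(x)/M\rceil$ responses at each of its grid points, and to add artificial normal noise that brings the variance to exactly $M/D$. The resulting vector $Y$ has independent $N(0,1/D)$ errors in any orthonormal coordinates. All intensities below are at least $L/(w\varepsilon)$. Hence observing a set $A$ costs at most $wD|A|$, and observing $[0,1]$ costs $(1+o(1))D\bar\sigma^2$.

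Let $N:=\lceil w_0L\rceil$, with $w_0=w_0(a)$ large. For a cell $C$ of level $\ell<\bar\ell$, consider the grid functions supported on $C$ that are polynomials of degree less than $N$ on each child of $C$. Let $H(C)$ consist of those orthogonal to all polynomials of degree less than $N$ on $C$; for $C=[0,1]$ omit this orthogonality condition. These are discrete versions of the multiwavelet spaces of Alpert (1993). They form an orthogonal decomposition of $\mathbb R^M$, and $\dim H(C)\le bN$. Put $e(C):=\|P_{H(C)}m\|^2$.

Let $J_\ell(x)$ be the union of the level-$\ell$ cell containing $x$ and its neighbours, and let $H_\ell(x)$ be the sum of their spaces $H(C)$. Note that $J_{\ell+1}(x)\subset J_\ell(x)$.

Set $S^+:=S\cup\{0,1\}$. Call a cell *singular* if $\operatorname{dist}(C,S^+)<|C|/2$, and *regular* otherwise. Each level has at most $3(p+2)$ singular cells, and subcells of regular cells are regular. Call a level $\ell$ *exceptional* if the distance between some two points of $S^+$ lies in $(h_{\ell+1},4h_\ell)$. At most $(p+2)^2$ levels are exceptional.

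**Lemma 1.** *For sufficiently large $b$ there are subspaces $W_\ell(x)\subset H_\ell(x)$, $\ell<\bar\ell$, depending on $x$ only through its cell of level $\ell+1$, such that $\sum_\ell\dim W_\ell(x)\le d:=(1+\gamma)d_*$ and, for all $m\in\mathcal P$:*

*(i) $e(C)\le\varepsilon^{20}|C|$ for every regular cell;*

*(ii) $\|P_{H_\ell(s)}m-P_{W_\ell(s)}m\|^2\le w\varepsilon/L^2$ if $s\in S$ and $\ell$ is not exceptional;*

*(iii) the step function $\bar m$ defined by the grid values of $m$ satisfies $\int_0^1(m-\bar m)^2dx\le w/M$.*

**Screening stages.** Let $r\ge2$. For $i=1,\dots,r-1$ set
$$D_i:=z_i\sqrt{2d}/\eta_i,\qquad \eta_1:=(1-\gamma)\varepsilon/p,\qquad \eta_i:=\gamma2^{-i}\varepsilon/p\quad(i\ge2),$$
where
$$z_{r-1}^2:=(2+\gamma)L_2,\qquad z_i^2:=(1+\gamma)L_{r+1-i}\quad(i\le r-2). \tag{3.1}$$

Let $\ell_0$ be the first level with $h_\ell\le L^{-3}$. Start with $\lambda_0(x):=\ell_0$ and $R_0:=[0,1]$. Stage $i$ observes $R_{i-1}$ with intensity $D_i$, obtaining $Y^{(i)}$, and computes
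$$\lambda_i(x):=\min\Big\{\ell:\ \lambda_{i-1}(x)\le\ell<\bar\ell,\ \sum_{j=\lambda_{i-1}(x)}^{\ell}\Big[\|P_{W_j(x)}Y^{(i)}\|^2-\frac{\dim W_j(x)}{D_i}\Big]>\eta_i\Big\}, \tag{3.2}$$
with $\min\emptyset:=\infty$. Only data from $R_{i-1}$ are needed for this. Then $R_i$ is the union of the sets $J_{\lambda_i(x)}(x)$ with $\lambda_i(x)<\infty$. In words, we zoom in on $x$ until the estimated energy passed on the way exceeds $\eta_i$, and we keep the neighbourhood reached.

In addition, after the first stage a cell $C$ of level $\ell$ is *marked* if $C\subset J_\ell(0)\cup J_\ell(1)$, or if
$$\|P_{H(C)}Y^{(1)}\|^2-\dim H(C)/D_1>\varepsilon L^{-1/4}. \tag{3.3}$$

**Final stage.** Let $\omega$ be a large constant. Observe each marked cell of level $\ell$ separately with intensity $\omega(\ell+1)^2L/\varepsilon$, and observe $R_{r-1}$ with intensity $\omega L^2/\varepsilon$.

A marked cell is estimated from its own sample, and an unmarked cell contained in $R_{r-1}$ from the sample on $R_{r-1}$. We use block thresholding (Cai, 1999). If the sample $Y$ has intensity $D$, the estimate of $P_{H(C)}m$ is
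$$P_{H(C)}Y\cdot I(\|P_{H(C)}Y\|^2>4w_1L/D), \tag{3.4}$$
where $w_1$ is chosen so that $\mathbb P(\chi^2_{bN}>w_1L)\le\varepsilon^{10}$. All remaining components are estimated by zero. The estimate $\hat m$ is the sum of the components, extended as a step function.

**One stage.** For $r=1$, mark only the cells in $J_\ell(0)\cup J_\ell(1)$, $\ell<\bar\ell$, and sample and estimate them as above. Let $E$ be the sum of their spaces. In the same stage, observe $[0,1]$ with intensity $pd/((1-\gamma)\varepsilon)$, obtaining $Y$.

For each possible $S$, add up the spaces $W_\ell(s)$ over $s\in S$ and all $\ell$, together with the spaces $H_\ell(s)$ for exceptional $\ell$. Project the sum on $E^\perp$. Enlarge the resulting spaces $V_S\subset E^\perp$ to a common dimension $d'=pd+O(L)$. Estimate $P_{E^\perp}m$ by the projection $P_{V_S}Y$ of largest norm.

**Theorem 3 (Multistage Estimator).** *Let $b$ and $\omega$ be sufficiently large.*

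*(i) For fixed $r\ge1$ the procedure is valid and $\sup_{\mathcal P}\mathbb E\{T\}\le(1+O(\gamma)+o(1))n_r$. Consequently,*
$$T_r^*(\varepsilon)=(1+o(1))\,n_r .$$

*(ii) Replace (3.1) by a large constant $z_1$ and $z_{i+1}:=\min(e^{z_i},\sqrt{3L_2})$, and end the screening with the first stage for which $z_i=\sqrt{3L_2}$. This procedure is valid, has at most $L^*$ stages, and satisfies $\sup_{\mathcal P}\mathbb E\{T\}=O(L/\varepsilon)$.*

For fixed $r$, asymptotically all observations are spent in the first stage, with design density proportional to $\sigma^2$.

## 4 Proofs

Assouad's lemma and the Pinsker and van Trees inequalities are used in their standard forms; see Tsybakov (2009).

**Proof of Theorem 1.** Consider $m=\tau\sum_{q=1}^{k}\theta_q\sqrt2\cos(\pi qx)$, where $\theta_q=\pm1$, $k=\lfloor cL\rfloor$ and $\tau^2k=8\varepsilon$. For small $c>0$ these functions are bounded by $Q$ on $\Omega((0,1))$, and hence on every smaller lens. For any sequential design, changing one sign gives a Kullback–Leibler divergence of at most $w\tau^2\mathbb E\{T\}$.

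By Assouad's lemma the maximal MISE is at least $4\varepsilon(1-\Delta)$, where $\Delta$ is the largest total variation distance between two such neighbours. So $\Delta\ge3/4$, and Pinsker's inequality gives $\sup\mathbb E\{T\}\ge L/(w\varepsilon)$. The upper bound is established in Step 1 of the proof of Theorem 3. ∎

To prove Theorem 2 we hide about $d_*$ small coefficients around a point $s$. We first construct the corresponding functions and prove three lemmas about them.

**Wave packets.** Let $\chi$ be a real Schwartz function with orthonormal integer shifts and with Fourier transform supported in $[-(1+\gamma)\pi,(1+\gamma)\pi]$. A Meyer scaling function has these properties (Meyer, 1992). Take a large integer $K$. For $j=1,\dots,K-3$ set
$$v_j:=\frac{L(1-(j+2)/K)}{2\pi a(1+\gamma)}.$$
For each point $t_q$ of $v_j^{-1}\mathbb Z\cap[-(j+1)L/K+1,\,-jL/K-1]$ and each side of $s$, define
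$$\psi_q(t):=v_j^{1/2}\chi(v_j(t-t_q))e^{-(t-t_q)^2},\qquad \varphi_q(x):=|x-s|^{-1/2}\psi_q(\ln|x-s|)$$
on that side, and $\varphi_q:=0$ elsewhere. The number of packets divided by $d_*$ tends to $1/(1+\gamma)$ as $\varepsilon\to0$ and then $K\to\infty$. Fix $K$ so that this number exceeds $d_0:=\lceil(1-\gamma)d_*\rceil$ by a positive multiple of $L^2$.

Each packet is holomorphic in the sector of half-angle $a$ with vertex $s$, which contains every lens on that side of $s$. In the sector,
$$|\varphi_q|\le w\sqrt L\,e^{(1+\gamma)\pi av_j-t_q/2}\le w\sqrt L\,\varepsilon^{-1/2+1/(2K)}.$$
Hence, if $\tau^2\le\varepsilon$ and $|\theta_q|\le1$, any sum of at most $p$ *signals* $\tau\sum_q\theta_q\varphi_q$ with arbitrary centres belongs to $\mathcal P$.

For real $t$, both $|\psi_q(t)|$ and $|\psi_q'(t)|/L$ are $O(\sqrt L(1+L|t-t_q|)^{-n})$ for every $n$. For packets with the same $j$ and side, the Gaussian factors change the identity Gram matrix by entries $O(L^{-2}(1+L|t_q-t_{q'}|)^{-2})$. For different $j$ the inner products are $O(L^{-10})$. Summing over rows, we obtain for $F=\sum c_q\varphi_q$, uniformly in $c$,
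$$\int_{\mathbb R} F^2dx=(1+o(1))|c|^2,\qquad \int_{\mathbb R}(x-s)^2(F')^2dx\le wL^2|c|^2. \tag{4.1}$$
Also $\int_{|x-s|<1/L}\varphi_q^2dx=1+o(1)$ uniformly in $q$.

Describe the design of a stage by the measure $\nu:=\sum_l\sigma^{-2}(X_l)\delta_{X_l}$. Its information matrix for $\theta$ is $G(\nu):=\tau^2(\int\varphi_q\varphi_{q'}d\nu)_{q,q'}$. By the Cauchy–Schwarz inequality, $G(\nu)\le\operatorname{diag}g(\nu)$, where
$$g_q(\nu):=\tau^2\int|\varphi_q|\sum_{q'}|\varphi_{q'}|\,d\nu\le w\tau^2L\int\frac{\nu(dx)}{|x-s|\,(1+L|\ln|x-s|-t_q|)^2}. \tag{4.2}$$
In particular, $\sum_qg_q(\nu)\le w\tau^2L\int|x-s|^{-1}d\nu$.

A design may be clustered at any scale. The next two lemmas show that clustering is of little use for a typical $s$. They rely on the rising-sun covering and the Marcinkiewicz integral (Stein, 1970).

For any $D>0$, the atoms of $\nu$ can be covered by disjoint intervals $I_1,I_2,\dots$ with
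$$\nu(I_k)=D|I_k|. \tag{4.3}$$
Indeed, start at the leftmost uncovered atom $\alpha$, take the smallest $\beta>\alpha$ with $\nu([\alpha,\beta))=D(\beta-\alpha)$, and repeat. Write $\delta_k:=\operatorname{dist}(s,I_k)$.

**Lemma 2.** *If $D\le\varepsilon^{-3/2}$, then $|g(\nu)|\le w\tau^2LD$ for all $s$ outside a set of measure at most $5\nu([0,1])/D$.*

**Proof of Lemma 2.** Discard the points $s$ with $\delta_k<|I_k|$ for some $k$. Over the rest, the integral of $\sum_k(|I_k|/\delta_k)^2$ is at most $2\sum|I_k|$. Discard also the points where this sum exceeds $1$. The total discarded measure is at most $5\sum|I_k|=5\nu([0,1])/D$.

Fix a remaining $s$. Every atom has mass at least $1/w$, so $\delta_k\ge|I_k|\ge\varepsilon^2$. Divide the range $[-2L,0]$ of $\ln|x-s|$ into intervals of length $1/L$. This gives $O(L^2)$ rings around $s$. Let $u_c$ be the integral of $|x-s|^{-1}d\nu$ over ring $c$.

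The intervals $I_k$ contained in a ring contribute at most $wD/L$ to $u_c$. Each ring meets at most four other intervals, and $I_k$ contributes at most $D|I_k|/\delta_k$ to all rings together. Thus $\sum u_c^2\le wD^2$. By (4.2), $g/(\tau^2L)$ is bounded by the image of $(u_c)$ under a matrix with bounded row and column sums. Schur's test finishes the proof. ∎

**Lemma 3.** *Let $\nu$ come from at most $n$ observations, and set $D:=(1+2\gamma)n/\bar\sigma^2$. There is a set $\mathcal G\subset[1/w,1-1/w]$ with $|\mathcal G|\ge1/w$ such that, for every $s\in\mathcal G$, some $d_0$ packets have information matrix at most $(1+\gamma)\tau^2D$ times the identity.*

**Proof of Lemma 3.** Fix a partition of $[0,1]$ into intervals on which $\sigma^2$ varies by a factor of at most $1+\gamma$. One of them, $I_0$, satisfies $\nu(I_0)\le(1+\gamma)|I_0|n/\bar\sigma^2$. Apply (4.3) to the restriction of $\nu$ to $I_0$. Then
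$$\sum_{k\ge1}|I_k|\le|I_0|(1+\gamma)/(1+2\gamma).$$
For a small constant $c>0$, keep those $s\in I_0$ that are at distance at least $c$ from the ends of $I_0$ and satisfy $\delta_k\ge c|I_k|$ for all $k\ge1$. They form a set of measure at least $1/w$.

Call $I_k$ short if $|I_k|\le\delta_k/L^2$, and long otherwise. The integral of $\sum_{\rm long}|I_k|/\delta_k$ over the kept points is at most $wL_2$. So this sum is at most $wL_2$ on a subset $\mathcal G$ of at least half their measure.

Let $s\in\mathcal G$. For a short interval, (4.3) gives
$$\int_{I_k}F^2d\nu\le D\int_{I_k}F^2dx+2DL^{-2}\int_{I_k}|x-s|\,|FF'|\,dx.$$
By (4.1), all short intervals together contribute at most $(1+o(1))\tau^2D$ times the identity.

The rest $\nu'$ of $\nu$, including its part outside $I_0$, satisfies $\sum_qg_q(\nu')\le w\tau^2DLL_2$. Delete the packets with $g_q(\nu')>\tau^2DL^{-1/2}$. There are $o(L^2)$ of them, so at least $d_0$ remain. ∎

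**An enlarged experiment.** Let $s$ be uniform on a set $\mathcal G\subset[1/w,1-1/w]$ with $|\mathcal G|\ge1/w$, and select $d_0$ packets for each $s$. Let
$$m=m_0+\tau\sum_q\theta_q\varphi_q,$$
where the *background* $m_0$ is a sum of at most $p-1$ random signals independent of $(s,\theta)$.

Suppose stage $i$ has design $\nu_i$ with $G(\nu_i)\le\Gamma:=\operatorname{diag}g^{(i)}$. Its standardized residuals $(Y_l-m_0(X_l))/\sigma(X_l)$ are $N(A\theta,I)$ with $A^\top A\le\Gamma$. They can be generated from
$$Z^{(i)}_q=g^{(i)}_q\theta_q+(g^{(i)}_q)^{1/2}\zeta^{(i)}_q, \tag{4.4}$$
where the $\zeta^{(i)}_q$ are independent standard normal. To do so, add to $A\Gamma^{-1}Z^{(i)}$ an independent $N(0,I-A\Gamma^{-1}A^\top)$ vector, omitting coordinates with $g_q^{(i)}=0$.

Run the procedure on responses generated in this way. The *enlarged data* consist of $s$, the background with its centres, the variables (4.4) and all auxiliary randomization. Independent $\theta_q$ remain independent given these data.

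Under $\mathbb P_1$ let the $\theta_q$ be independent random signs, and under $\mathbb P_0$ let $\theta=0$. Under $\mathbb P_1$ the posterior mean of $\theta_q$ after stage $i$ is $\mu_{iq}=\tanh\sum_{j\le i}Z_q^{(j)}$.

**Lemma 4.** *Let $\tau^2$ be of exact order $\varepsilon/L^2$, and let an $r$-stage procedure satisfy $\sup_{\mathcal P}\mathbb E\{T\}\le n$. Let $\Theta_1\ge1$, $\Theta_i\ge2\Theta_{i-1}$ and $\Theta_r\le L$. Let $B_i$ be the event that $i$ is the first stage with $|g^{(i)}|>\Theta_i$. Then:*

*(i) $\mathbb P_0(B_i)\le wn\varepsilon/(L\Theta_i)$ if $g^{(i)}=g(\nu_i)$;*

*(ii) $\mathbb P_1(B_i)\ln(1/\mathbb P_0(B_i))\le w\Theta_{i-1}^2$ for $i\ge2$;*

*(iii) for any event $\mathcal A$ determined by $s$ and the background,*
$$\mathbb E_1\Big\{I(\mathcal A)\int_{|x-s|<1/L}(\hat m-m)^2dx\Big\}\ge\tau^2d_0\Big[\mathbb P_1(\mathcal A)-\sum_i\mathbb P_1(B_i)-\frac{w\Theta_r}{L}-o(1)\Big].$$

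**Proof of Lemma 4.** Under $\mathbb P_0$ the design $\nu_i$ is independent of $s$ and has expected mass at most $wn$. So (i) follows from Lemma 2 with $D=\Theta_i/(w\tau^2L)$.

Next, stop the experiment just before any stage with $|g^{(i)}|>\Theta_i$. In the stopped experiment,
$$|\mu_{iq}-\mu_{i-1,q}|\le\min(2,|Z_q^{(i)}|)\le(g_q^{(i)})^{1/2}(\sqrt2+|\zeta_q^{(i)}|).$$
Minkowski's inequality and the geometric growth of $\Theta_i$ give
$$\mathbb E_1\sum_q\mu_{iq}^4\le w\Big(\sum_{j\le i}\Theta_j^{1/2}\Big)^4\le w\Theta_i^2. \tag{4.5}$$

Given the past, consider one coordinate of (4.4) with precision $g$ and current posterior mean $\mu$. Under $\mathbb P_0$ its likelihood ratio has second moment $\cosh g+\mu^2\sinh g$. Its Kullback–Leibler divergence is at most the logarithm of this moment, hence at most $g^2/2+\mu^2g$.

By the chain rule, the Cauchy–Schwarz inequality and (4.5), the divergence of $\mathbb P_1$ from $\mathbb P_0$ over the first $i-1$ stages is at most $w\Theta_{i-1}^2$. The event $B_i$ is determined before stage $i$ is observed. By data processing, $\mathbb P_1(B_i)\ln(1/\mathbb P_0(B_i))$ is at most this divergence plus $\ln2$, which proves (ii).

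Finally, the posterior variance of $m(x)$ is $\tau^2\sum_q(1-\mu_{rq}^2)\varphi_q^2(x)$. If no $B_i$ occurs, the stopped and original experiments agree. In the stopped one, (4.5) gives $\mathbb E_1\sum_q\mu_{rq}^2\le w\sqrt{d_0}\,\Theta_r$. This proves (iii). ∎

**Proof of Theorem 2.** (i) Suppose that, along a sequence $\varepsilon\to0$, the first stage has at most $\beta n_r$ observations, where $0<\beta<1$. Apply Lemma 3 to this stage, with $D=(1+2\gamma)\beta n_r/\bar\sigma^2$.

Let $m$ be the sum of $p$ independent signals with centres uniform on $\mathcal G$, each built from the $d_0$ packets given by the lemma. The event $\mathcal A$ that the $1/L$-neighbourhoods of the centres are disjoint has probability $1-o(1)$. On $\mathcal A$ the losses over these neighbourhoods add up. We bound each of them, treating the other signals as background. In the first stage we may take all $g_q^{(1)}$ equal to $g:=(1+\gamma)\tau^2D$.

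For $r=1$, take $\tau^2=\varepsilon$ and give each $\theta_q$ the density $\cos^2(\pi\theta/2)$ on $[-1,1]$. By the van Trees inequality the expected posterior variance of $\theta_q$ is at least $1/(g+\pi^2)$. So the Bayes MISE is at least
$$(1-o(1))\frac{pd_0\varepsilon}{g+\pi^2}=(1+O(\gamma)+o(1))\frac{\varepsilon}{\beta}.$$
For small $\gamma$ this contradicts validity.

For $r\ge2$, use random signs and $\tau^2=(1+\gamma)\varepsilon/(pd_0)$. Take $g^{(i)}=g(\nu_i)$ for $i\ge2$, and set
$$\Theta_1:=g\sqrt{d_0},\qquad \Theta_i:=L_{r+1-i}^{(1-\gamma)/2}\quad(2\le i<r),\qquad \Theta_r:=L^{1-\gamma}.$$
Then $B_1$ is empty, and
$$d_0g^2/4=(1+O(\gamma))\beta^2\kappa_rL_r/2,\qquad \ln\Theta_2=(1-\gamma)\kappa_rL_r/2. \tag{4.6}$$
Lemma 4(i) gives $\mathbb P_0(B_i)=O(\sqrt{L_r}/\Theta_i)$ for $i\ge2$.

The log-likelihood ratio of the first stage is $\sum_q(\ln\cosh Z_q^{(1)}-g/2)$. Here $g\to0$, and under $\mathbb P_1$ the terms are independent with mean $g^2/4+O(g^3)$ and variance $O(g^2)$. Since $d_0g^2\to\infty$, the sum is at most $(1+\gamma)d_0g^2/4$ with probability tending to one. Therefore, by (4.6), for small $\gamma$,
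$$\mathbb P_1(B_2)\le o(1)+e^{(1+\gamma)d_0g^2/4}\,\mathbb P_0(B_2)=o(1).$$
For $3\le i\le r$, Lemma 4(ii) gives $\mathbb P_1(B_i)=O(L_{r+2-i}^{-\gamma})=o(1)$. By Lemma 4(iii) the Bayes MISE is at least $(1-o(1))p\tau^2d_0>\varepsilon$, a contradiction.

(ii) Use one signal, with $s$ uniform on $[1/4,3/4]$ and $\tau^2d_0=4\varepsilon$. Take $g^{(i)}=g(\nu_i)$ for all $i$. Let $\Theta_1$ be a large constant and $\Theta_{i+1}:=\exp(\Theta_i^3)$.

By Lemma 4, $\mathbb P_1(B_1)=\mathbb P_0(B_1)=O(1/\Theta_1)$ and $\mathbb P_1(B_i)=O(1/\Theta_{i-1})$, as long as $\Theta_i\le L$. For large $\Theta_1$ the sum of these probabilities is at most $1/2$. If $\Theta_r\le\sqrt L$, the Bayes MISE would be at least $(2-o(1))\varepsilon$. Hence $\Theta_r>\sqrt L$. The numbers $y_i:=4\Theta_i^3$ satisfy $y_{i+1}\le e^{y_i}$, so $r\ge L^*-O(1)$. ∎

**Proof of Lemma 1.** If $C$ is regular, then $m$ is bounded and holomorphic in the lens over the concentric interval of twice its length. This lens contains a Bernstein ellipse of $C$ whose parameter depends only on $a$. For large $w_0$, the function $m$ is therefore within $\varepsilon^{10}$ of a polynomial of degree less than $N$ on $C$. This proves (i).

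Cauchy's estimate gives $|m'(x)|\le w/\operatorname{dist}(x,S^+)$. The $j$th finest cell from a point of $S^+$ thus contributes at most $w/(Mj^2)$ to the integral in (iii). This proves (iii).

For (ii) we interpolate at the zeros of a Blaschke product, a classical device (Fisher and Micchelli, 1980). Let $F$ be holomorphic and bounded by $Q$ in the strip $|\operatorname{Im}t|<a$, and real on the real axis. Fix a real interval of length $\Lambda$ and a large number $u$. Place nodes $t_i$ with spacing $\Delta:=\pi a/((1+\gamma/2)u)$ over the $A$-neighbourhood of the interval, and set
$$\Pi(t):=\prod_i\tanh\frac{\pi(t-t_i)}{4a}.$$
The function $k(t):=\ln\coth(\pi t/(4a))$ decreases on $(0,\infty)$ and has integral $\pi a/2$. So, for a large constant $A=A(a,\gamma)$ and all large $u$, on the interval
$$-\ln|\Pi(t)|\ge\frac2\Delta\int_\Delta^Ak(v)\,dv\ge u .$$

Integrate $F(\zeta)e^{-(\zeta-t)^2}/(\Pi(\zeta)(\zeta-t))$ along two horizontal lines approaching the edges of the strip, where $|\Pi|=1$. The residue theorem shows that $F(t)$ is within $w|\Pi(t)|\le we^{-u}$ of a fixed linear combination of the functions $\Pi(t)e^{-(t-t_i)^2}/(t-t_i)$. Their number is at most
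$$(1+\gamma/2)(\Lambda+2A)u/(\pi a)+2. \tag{4.7}$$

Now let $c$ be the centre of the level-$(\ell+1)$ cell of $x$, and write $h=h_\ell$, $h'=h_{\ell+1}$. The set $J_\ell(x)$ is covered by the core $[c-2.5h',c+2.5h']$, the shell $[c+2.5h',c+2h]$ and the mirror image of this shell.

With $(\alpha,\beta):=(c+1.5h',c+3h)$, the map $t=\ln((z-\alpha)/(\beta-z))$ takes $\Omega((\alpha,\beta))$ onto the strip. It takes the shell into an interval of length $\ln(6b)$. On each shell use the space just constructed, with $u=u_\ell:=\frac12\ln(h_\ell L^2/\varepsilon)\ge\frac34L_2$. On each of the five cells of the core use polynomials of degree less than $N$. Let $W_\ell(x)$ be the projection on $H_\ell(x)$ of the sum of these spaces.

Suppose $x=s\in S$ and $\ell$ is not exceptional. Then $(\alpha,\beta)$ and its mirror image contain no point of $S^+$. So each shell either misses $[0,1]$, or $m$ is approximated on it within $we^{-u_\ell}$. On the core, replacing $m$ by its piecewise polynomial projection does not change $P_{H_\ell(s)}m$. The squared error is thus at most $wh_\ell e^{-2u_\ell}=w\varepsilon/L^2$, which is (ii).

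Since $\sum_\ell u_\ell\sim L^2/(4\ln b)$ and $\bar\ell\sim L/\ln b$, bound (4.7) yields
$$\sum_\ell\dim W_\ell(x)\le(1+o(1))\Big[(1+\gamma/2)\frac{\ln(6b)+2A}{\ln b}\,d_*+\frac{5w_0L^2}{\ln b}\Big].$$
Neither $A$ nor $w_0$ depends on $b$, so the right side is at most $d$ for large $b$. ∎

**Proof of Theorem 3.** Here the constants $w$ do not depend on $\omega$ or on the $z_i$.

*Step 1: cells estimated in the final stage.* Let $t:=w_1L/D$, and let $\rho$ be the norm of the noise in $H(C)$. The squared error of (3.4) is always at most $(2\sqrt t+\rho)^2$. It equals $e(C)$ when both $\rho^2$ and $e(C)$ are at most $t$. Its mean is therefore at most $9\min(e(C),t)+w\varepsilon^5$.

There are fewer than $2M$ cells. By Lemma 1(i), the regular ones contribute $o(\varepsilon)$ in total, whether they are estimated or not. The estimated singular cells contribute at most
$$o(\varepsilon)+w\sum_{\ell<\bar\ell}\Big[\frac{\varepsilon}{\omega(\ell+1)^2}+\frac{\varepsilon}{\omega L}\Big]\le\frac{w\varepsilon}\omega+o(\varepsilon). \tag{4.8}$$
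Sampling the marked singular cells and the endpoint cells costs at most
$$w\sum_\ell b^{-\ell}\omega(\ell+1)^2L/\varepsilon\le w\omega L/\varepsilon. \tag{4.9}$$
The oracle can mark all singular cells and run only the final stage. Together with Lemma 1(iii), this gives the upper bound of Theorem 1.

*Step 2: energy lost in screening.* Fix $s\in S$ and a stage $i$ with $\lambda_{i-1}(s)<\infty$, and condition on the earlier stages. Let $X_i$ be the sum of $\|P_{W_j(s)}m\|^2$ over the levels $\lambda_{i-1}(s)\le j<\lambda_i(s)$.

Suppose $X_i>\eta_i+v$ with $v>0$. Consider the first level at which the true cumulative energy $e$ exceeds $\eta_i+v$. This level is nonrandom given the past, and the sum in (3.2) is at most $\eta_i$ there. The spaces $W_j(s)$ are orthogonal, so that sum has mean $e$ and variance at most $2d/D_i^2+4e/D_i$. By Chebyshev's inequality,
$$\mathbb P(X_i>\eta_i+v)\le\frac{2d/D_i^2+4\eta_i/D_i}{v^2}+\frac4{D_iv}.$$
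Since $X_i\le Q^2$, integration over $L/D_i\le v\le Q^2$ gives
$$\mathbb E\{X_i\}\le\eta_i(1+4/L)+wL/D_i\le\eta_i(1+4/L+w/z_i). \tag{4.10}$$

Similarly, for every cell,
$$e(C)\,\mathbb P(C\text{ is unmarked})\le w\varepsilon L^{-1/4}. \tag{4.11}$$
This is trivial if $e(C)\le2\varepsilon L^{-1/4}$. Otherwise Chebyshev's inequality bounds the left side by $8bN/(D_1^2e(C))+16/D_1$.

A singular cell that is not estimated is unmarked and lies in $J_\ell(s)$ for some $s\in S$ and $\ell<\lambda_{r-1}(s)$. Only $O(L_2)$ singular cells have a level that is exceptional or smaller than $\ell_0$, and by (4.11) they contribute $o(\varepsilon)$. By Lemma 1(ii), the others contribute at most $\sum_iX_i+w\varepsilon/L$ for each $s$.

We have $p\sum_i\eta_i\le(1-\gamma/2)\varepsilon$. For large $\omega$ and $\min_iz_i$, bounds (4.8) and (4.10) therefore give $\mathbb E\|\hat m-m\|^2\le(1-\gamma/4)\varepsilon$. Validity follows from Lemma 1(iii), because $1/M=o(\varepsilon)$.

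*Step 3: the mean stopping time.* Consider independent centered chi-square variables with at most $k$ degrees of freedom in total. Doob's inequality and the bound $\ln\mathbb Ee^{y(\chi_1^2-1)}\le y^2/(1-2y)$, $0<y<1/2$, give
$$\mathbb P(\text{some partial sum exceeds }t)\le\exp(-t^2/(4k+4t)). \tag{4.12}$$
By Lemma 1(i), the data in any collection of spaces $H(C)$ with regular $C$ are within $\varepsilon^8$ of pure noise in total variation.

A regular cell thus satisfies (3.3) with probability at most $e^{-\sqrt L/w}+\varepsilon^8$. The expected cost of all such cells is $o(L/\varepsilon)$.

For $x$ outside a set of measure $wL^{-3}$, all cells inside $J_{\ell_0}(x)$ are regular. For such $x$ apply (4.12), conditionally on the earlier stages, with $k=d$ and $t=z_i\sqrt{2d}=o(d)$.

By induction on $i$, the set $\{x:\lambda_i(x)=\ell\}$ is a union of cells of level $\ell+1$. Each of these cells adds to $R_i$ an interval at most $3b$ times as long. Hence
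$$\mathbb E|R_i|\le3b\int_0^1\mathbb P(\lambda_i(x)<\infty)\,dx\le w\big(e^{-z_i^2/(2+o(1))}+L^{-3}\big), \tag{4.13}$$
uniformly in $i$ and $m$.

Screening stage $i+1$ has expected cost at most $w2^iz_{i+1}(L/\varepsilon)\mathbb E|R_i|$. Under (3.1), $z_{i+1}=O(L_{r-i}^{1/2})$, while $\mathbb E|R_i|\le L_{r-i}^{-(1+\gamma)/2+o(1)}$. So this cost is $o(L/\varepsilon)$. Observing $R_{r-1}$ in the final stage costs at most $w\omega(L^2/\varepsilon)L^{-1-\gamma/2+o(1)}=o(L/\varepsilon)$ on average. With (4.9) we conclude that
$$\mathbb E\{T\}\le(1+o(1))D_1\bar\sigma^2+O(L/\varepsilon)=(1+O(\gamma)+o(1))n_r .$$

For the sequence in part (ii), the sums $\sum_i2^ie^{z_i-z_i^2/3}$ are bounded and $\sum_i2^iz_{i+1}L^{-3}\to0$. Also $\mathbb E|R_{r-1}|\le L^{-3/2+o(1)}$. Hence $\mathbb E\{T\}=O(L/\varepsilon)$. Since $z_1\ge1\ge L_{L^*}$, the value $\sqrt{3L_2}$ is reached by stage $L^*-1$. This proves (ii).

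*Step 4: one stage.* At a nonexceptional level, $S^+$ splits into clusters of diameter at most $h_{\ell+1}$ at mutual distances at least $4h_\ell$. Choose one point $s$ from each cluster, taking $0$ or $1$ when possible. The sets $J_\ell(s)$ are then disjoint and cover the singular cells of that level.

Put $m':=P_{E^\perp}m$ and $\beta_V:=\|m'-P_Vm'\|$. Lemma 1 now gives $\beta_{V_S}^2\le w\varepsilon/L$ for the true $S$.

The space $V_S$ is determined by the finest cells containing the points of $S$ and by the exceptional levels. So there are at most $\varepsilon^{-w}$ candidates. Let $\xi:=Y-m$, and let $D$ be the intensity of $Y$. With probability at least $1-\varepsilon^5$, all candidates satisfy
$$\big|\|P_V\xi\|^2-d'/D\big|\le wL^{3/2}/D,\qquad |\langle m'-P_Vm',\xi\rangle|\le w\beta_V\sqrt{L/D}.$$
Up to terms not depending on $V$,
$$\|P_VY\|^2=-\beta_V^2-2\langle m'-P_Vm',\xi\rangle+\|P_V\xi\|^2.$$
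On this event the maximizer has $\beta_V^2\le w(\varepsilon/L+L^{3/2}/D)=o(\varepsilon)$. Its loss is at most $d'/D+o(\varepsilon)=(1-\gamma+o(1))\varepsilon$. Off the event the loss is at most $Q^2+\|\xi\|^2$, which contributes $o(\varepsilon)$.

Bounds (4.8) and (4.9) handle the component in $E$. The procedure is therefore valid, and its size is $(1+O(\gamma)+o(1))n_1$.

Letting $\gamma\to0$ and using Theorem 2(i) completes the proof. ∎

## 5 Conclusion

A single singularity at an unknown point is enough to make the two-stage method suboptimal in rate for analytic regression. The singularity carries the square of the number of parameters of an analytic function, so testing for it is as expensive as the oracle's estimation. The cost of making that test selective gives the hierarchy (1.3), and the oracle's order is recovered only with $\log^*(1/\varepsilon)-O(1)$ stages.

The results concern one covariate, normal errors, a known scale and a nonrandom first stage. Three questions remain open. First, for an unrestricted number of stages only the order $L/\varepsilon$ is established. Screening and estimation then have comparable costs and can share observations, so the sharp constant should reflect both. Second, Lemma 3 uses knowledge of the first design, and randomizing that design may change the constants in (1.3). Third, with several covariates singularities may lie on points, curves or surfaces, and the number of stages needed may depend on their dimension.
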